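# THE LIMIT DISTRIBUTION OF THE KOLMOGOROV DISTANCE IN THE WORST DIRECTION AND THE TESTING OF DATA STRUCTURE IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $D_n$ be the Kolmogorov distance in the worst direction for $n$ observations in $R^d$. Suppose that $d\to\infty$ and $n/d\to\infty$, at arbitrary rates. Suppose that the law is nondegenerate and elliptical with no atom at its centre, or is an invertible affine image of independent standardized coordinates with uniformly integrable squares. We prove that $\sqrt n(D_n-ED_n)$ is asymptotically normal with variance $(\pi-2)/(8\pi)$, the same for all these laws. Both tails have the normal exponent up to deviations of size $o(\sqrt d)$. The proof rests on a general criterion for the normality of suprema of empirical processes. For Gaussian data, the resulting test has asymptotic efficiency $(\pi-2)^{-1/2}\approx0.936$ against shifts, relative to the chi-square test.

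## § 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a law $P$ on $R^d$, with empirical measure $P_n$. Put

$$D_n=\sup_{|a|=1}\ \sup_{t}\ |P_n(a\cdot x<t)-P(a\cdot x<t)|. \tag{1.1}$$

The distribution of $D_n$ tells how much apparent structure projection pursuit can extract from noise.

Its upper tail has been studied at length. Following [2, 3], Huber [4] proved for spherical laws that

$$\Pr(D_n>\varepsilon)\le 2(en/d)^d\exp\{-2n(\varepsilon-d/n)^2\},\qquad \varepsilon>d/n. \tag{1.2}$$

Zhu [1] obtained a bound of this form for elliptical laws and for the uniform law on a square. Talagrand [6] later replaced the power of $n$ by a power of $n\varepsilon^2$, for every $P$.

Zhu also pointed out that the test for structure depends mainly on the central part of the distribution, which such bounds do not describe. From the simulations of Öhrvik [5] he drew the tentative conclusion that, for fixed $n/d$, there is a constant $D_\infty$ with

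$$D_n=D_\infty+O_p(1/d). \tag{1.3}$$

For fixed $d$, the limit of $\sqrt nD_n$ is the supremum of a Gaussian process depending on $P$, and one resorts to the bootstrap [7]. The Gaussian approximation of [8] lets $d$ grow like a small power of $n$, but does not identify the law of that supremum. Work on projections of high-dimensional samples, from [9] to [10–12], and the recent formula for the spherical perceptron [13], concerns first-order behaviour. We know of no limit distribution for $D_n$ as $d\to\infty$.

Here we find it. Consider the following two kinds of law, where $\boldsymbol m$ is a vector and $A$ is an invertible matrix.

**(E)** $X=\boldsymbol m+RAU$, where $U$ is uniform on the sphere $S^{d-1}$ and $R>0$ is independent of $U$. The law of $R$ is arbitrary and may depend on $d$.

**(I)** $X=\boldsymbol m+AY$, where the coordinates $Y_j$ are independent with mean 0 and variance 1, and the $Y_j^2$ are uniformly integrable over $j$ and $d$. This includes the uniform law on a cube.

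For these laws we prove that, whenever $d\to\infty$ and $n/d\to\infty$,

$$\sqrt n\,(D_n-ED_n)\ \Longrightarrow\ N(0,\sigma^2),\qquad \sigma^2=\frac{\pi-2}{8\pi}=0.0454\ldots. \tag{1.4}$$

In particular, (1.3) is false for all large values of $n/d$. We determine the centring $ED_n$ only to first order, and we do not obtain a limit law for fixed $n/d$.

The difficulty is that $\sqrt nD_n$ has size $\sqrt d$. When $n/d$ grows slowly, our Gaussian approximation is accurate only to $o(\sqrt d)$, which is far too coarse for (1.4). Theorem 1 shows that coarse bounds suffice if they hold for exponential moments of both signs. It is a counterpart, for empirical processes, of W.-K. Chen's theorem [15] that $\lambda^{-1}\log Ee^{\lambda F}$ is convex in $\lambda$ when $F$ is a convex function of a Gaussian vector. Its proof uses a discrete form of the drift representation of [16].

The approximating Gaussian field is a spherical spin glass. Chen and Sen [14] found the ground state energy of such models, and proved a central limit theorem for smooth even mixtures with an external field. Our mixture is odd and singular. We use their energy formula, and Guerra's bound [17] in the form of [18], with a negative exponent as in [19]. Large deviations of ground states are studied in [20, 21].

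Section 2 contains the general theorems. Section 3 verifies their conditions for (E) and (I). Section 4 treats the testing problem.

## § 2. Limit Theorems

We first fix notation. For a random variable $W$ put

$$L_\lambda(W)=\lambda^{-1}\log Ee^{\lambda W},\qquad L_0(W)=EW.$$

For every real $\lambda$, this functional is monotone in the stochastic order and additive over independent sums. For a function $f$ write $\bar f=f-Pf$ and $Z(f)=\sum_{i\le n}\bar f(X_i)$. Sets are identified with their indicators, and $\varrho(H,H')=P(H\triangle H')$. Constants $C,c>0$ may change from line to line.

Every open or closed half-space is a pointwise limit of open half-spaces with rational coefficients. Taking complements, we have $nD_n=\sup_HZ(H)$ over this countable family. Suprema over half-spaces are taken over it, with finitely many others added when needed.

Put $H_a=\{x:a\cdot x\le0\}$ and

$$\xi(q)=\frac{\arcsin q}{2\pi},\qquad \angle(a,a')=\frac{\arccos(a\cdot a')}{\pi},$$

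$$\kappa=\frac1{\sqrt{2\pi}}\Big(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big)=1.0906\ldots.$$

**Theorem 1.** *For each $n$, let $\mathcal F$ be a finite class of $[0,1]$-valued functions on a probability space, both depending on $n$. Let $M=\max_{\mathcal F}Z(f)$, and suppose that $EM=o(n)$. Suppose that for some $\tau^2\ge0$ and some positive $\lambda_n\to0$,*

$$L_{\lambda}(M)\le EM+\tfrac12\tau^2n\lambda+o(n\lambda_n)\qquad\text{for }\lambda=\lambda_n\text{ and for }\lambda=-\lambda_n. \tag{2.1}$$

*Then for every real sequence $\mu_n=o(\lambda_n)$,*

$$\log Ee^{\mu_n(M-EM)}=\big(\tfrac12\tau^2+o(1)\big)\,n\mu_n^2. \tag{2.2}$$

*In particular, if $\lambda_n\sqrt n\to\infty$, then $(M-EM)/\sqrt n\Rightarrow N(0,\tau^2)$.*

**Theorem 2.** *Let $d\to\infty$ and $n/d\to\infty$. Suppose that the laws $P$ satisfy the following conditions.*

*(i) There are sets $\mathcal A\subset S^{d-1}$, with normalized measure tending to 1, such that uniformly in $a,a'\in\mathcal A$,*

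$$P(H_a\cap H_{a'})=\tfrac14+\xi(a\cdot a')+o(1).$$

*We call $\{H_a:a\in\mathcal A\}$ the core.*

*(ii) For each $\delta>0$ there is $\alpha\in(0,1)$ with the following property. For each $\eta>0$ and all large $d$, the open half-spaces at $\varrho$-distance more than $\delta$ from the core can be divided into $e^{o(d)}$ families, each having a map $H\mapsto a(H)\in S^{d-1}$ with*

$$\varrho(H,H')\le\alpha\,\angle(a(H),a(H'))+\eta.$$

*Then (1.4) holds with convergence of all moments, and $ED_n\sim\kappa\sqrt{d/n}$. Moreover, if $x\to\infty$ and $x=o(\sqrt d)$, then for either sign*

$$\log\Pr\{\pm\sqrt n(D_n-ED_n)>x\}\sim-\frac{x^2}{2\sigma^2}. \tag{2.3}$$

**Proof of Theorem 1.** Write $\mathrm{KL}(Q)$ for relative entropy with respect to $P^n$. The Gibbs principle says that

$$\lambda E_QW-\mathrm{KL}(Q)\le\log Ee^{\lambda W}, \tag{2.4}$$

with equality when $dQ$ is proportional to $e^{\lambda W}dP^n$. Let $Q_\lambda$ be this law for $W=M$, and write $E_\lambda$ for its expectation. Inner products and unmarked norms are those of $L^2(P)$.

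*Step 1: the tilted laws.* Changing one observation changes $M$ by at most 1. So for $0<|\lambda|\le1/8$, the $P$-density of $X_i$ given $X_{<i}$ under $Q_\lambda$ has the form $1+\lambda v_i^\lambda$, with $|v_i^\lambda|\le2$ and $Pv_i^\lambda=0$. Put $V(\lambda)=n^{-1}\sum_iE_\lambda\|v_i^\lambda\|^2$. The chain rule and differentiation give

$$\mathrm{KL}(Q_\lambda)=\tfrac12n\lambda^2\big(V(\lambda)+O(|\lambda|)\big),\qquad \frac d{d\lambda}L_\lambda(M)=\frac{\mathrm{KL}(Q_\lambda)}{\lambda^2}. \tag{2.5}$$

It is therefore enough to prove that $V(\mu)\to\tau^2$ along every nonzero sequence $\mu=o(\lambda_n)$. Fix such a sequence and write $v_i=v_i^\mu$. By (2.4) and (2.5),

$$E_\mu M=EM+O(n|\mu|)=o(n). \tag{2.6}$$

*Step 2: one observation hardly moves the maximizer.* Let $f_*$ maximize $Z$, with ties broken by a fixed order on $\mathcal F$. We claim that, uniformly in $i$,

$$E_\mu\big\|v_i-E_\mu[\bar f_*\mid X_{<i}]\big\|_{L^1(P)}\to0. \tag{2.7}$$

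Let $Z^-$ be the sum with $X_i$ omitted, and let $f_-$ be its maximizer. Put

$$r(x)=\max_f\,[Z^-(f)+\bar f(x)]-Z^-(f_-)-\bar f_-(x),\qquad \Delta=\bar f_*(X_i)-\bar f_-(X_i).$$

Then $0\le r\le2$ and $r(X_i)=Z^-(f_*)-Z^-(f_-)+\Delta\le\Delta$. In particular, $Z^-(f_*)\ge Z^-(f_-)-\Delta$. Taking $f=f_*$ in the definition of $r$ gives $\bar f_*-\bar f_-\le r+\Delta$ everywhere. The left side has $P$-mean zero, so

$$\|\bar f_*-\bar f_-\|_{L^1(P)}\le2(Pr+\Delta). \tag{2.8}$$

Under $Q_\mu$, the density of $X_i$ given all the other observations is

$$\frac{e^{\mu(\bar f_-+r)}}{Pe^{\mu(\bar f_-+r)}}=1+\mu(\bar f_-+r-Pr)+O(\mu^2). \tag{2.9}$$

Hence $E_\mu\bar f_-(X_i)=O(|\mu|)$. By exchangeability and (2.6), $E_\mu\bar f_*(X_i)=E_\mu M/n=o(1)$. Thus $E_\mu\Delta=o(1)$, and $E_\mu Pr\le2E_\mu r(X_i)=o(1)$.

Averaging (2.9) given $X_{<i}$ yields

$$v_i=E_\mu[\bar f_-+r-Pr\mid X_{<i}]+O(|\mu|).$$

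Together with (2.8), this proves (2.7).

*Step 3: a coupling.* Let $\lambda=\pm\lambda_n$, and draw $X=(X_1,\dots,X_n)$ from $Q_\mu$. We construct a second sample $X'$ one point at a time. Let $w_i$ be a function determined by $(X_{<i},X'_{<i})$, with $|w_i|\le2$ and $Pw_i=0$. Define

$$h_i=1+\mu v_i+\frac{\lambda w_i-\mu v_i}{8|\lambda|}.$$

For large $n$ this is a probability density. Using fresh randomness, draw $X_i'$ from $h_i$ with probability $8|\lambda|$, and otherwise set $X_i'=X_i$.

Given $(X_{<i},X'_{<i})$, the point $X_i'$ then has density $1+\lambda w_i$. The points $X_i,\dots,X_n$ have the same conditional law as they do given $X_{<i}$ alone. Keep $f_*$ as the maximizer for $X$. By (2.6) and (2.7),

$$\begin{aligned}E[\bar f_*(X_i')-\bar f_*(X_i)]&=8|\lambda|\,E[\langle h_i,\bar f_*\rangle-\bar f_*(X_i)]\\&=\lambda E\langle w_i,\bar f_*\rangle+o(\lambda_n)=\lambda E\langle w_i,v_i\rangle+o(\lambda_n).\end{aligned}$$

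Since $M(X')\ge\sum_i\bar f_*(X_i')$, summation and (2.6) give

$$EM(X')\ge EM+\lambda\sum_iE\langle w_i,v_i\rangle-o(n\lambda_n). \tag{2.10}$$

Here $EM$ still denotes the mean under $P^n$.

*Step 4: two choices of $w_i$.* First take $\lambda=\lambda_n$ and $w_i=v_i$. By the chain rule and convexity, the law of $X'$ has relative entropy at most $\frac12n\lambda_n^2(V(\mu)+o(1))$. Thus (2.4) and (2.10) give

$$L_{\lambda_n}(M)\ge EM+\tfrac12n\lambda_nV(\mu)-o(n\lambda_n).$$

By (2.1), $V(\mu)\le\tau^2+o(1)$.

Next take $\lambda=-\lambda_n$, and let $w_i$ be $v_i^\lambda$ evaluated at $X'_{<i}$. Now $X'$ has law $Q_\lambda$, so (2.4) is an equality. By (2.5) and (2.10),

$$\begin{aligned}L_{-\lambda_n}(M)&\ge EM+\lambda_n\sum_iE\big[\tfrac12\|w_i\|^2-\langle w_i,v_i\rangle\big]-o(n\lambda_n)\\&\ge EM-\tfrac12n\lambda_nV(\mu)-o(n\lambda_n).\end{aligned}$$

By (2.1), $V(\mu)\ge\tau^2-o(1)$. This proves (2.2). Taking $\mu_n=u/\sqrt n$ gives the last assertion. ∎

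Theorem 2 needs three lemmas. The Taylor coefficients of $\xi$ are nonnegative, and the linear one is $1/(2\pi)$. So for $|b|\le1/10$ there is a centred Gaussian field $G_b$ on $S^{d-1}$ with covariance $\xi(a\cdot a')+b\,a\cdot a'$. Write $G=G_0$, and note that $E(G(a)-G(a'))^2=\angle(a,a')$.

Put $q_0=2^{-1/2}$ and

$$B(q)=\sqrt{\xi''(q)}=(2\pi)^{-1/2}q^{1/2}(1-q^2)^{-3/4},\qquad \theta(q)=q\xi'(q)-\xi(q).$$

Then $B(q_0)=\pi^{-1/2}$, $\xi'(q_0)=q_0/\pi$ and $\theta(q_0)=\frac1{2\pi}-\frac18>0$. The substitution $q=(1+y^4)^{-1/2}$ gives

$$q_0B(q_0)+\int_{q_0}^1B=\frac1{\sqrt{2\pi}}\Big(1+2\int_0^1\frac{dy}{1+y^4}\Big)=\kappa. \tag{2.11}$$

**Lemma 1.** *For every $d$, every finite $\mathcal N\subset S^{d-1}$, $|s|\le1$ and $|b|\le1/10$,*

$$d^{-1/2}L_{s\sqrt d}\big(\max_{\mathcal N}G_b\big)\le\kappa+\tfrac{\sqrt\pi}2\,b+\tfrac12\sigma^2s+s^2+|bs|.$$

**Proof.** By continuity we may assume $s\ne0$. We use two properties of the arcsine. The first is

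$$\xi(x)\ge\xi(q)+\xi'(q)(x-q)\qquad(-1\le x\le1,\ q_0\le q<1). \tag{2.12}$$

For $x\ge0$ this follows from convexity. On $[-1,0]$ the difference of the two sides is concave, so it remains to check $x=-1$. There the difference increases with $q$, and at $q_0$ it equals $(1+\sqrt2-3\pi/4)/(2\pi)>0$.

The second property concerns $\zeta=B'/\xi''=-(1/B)'$. Direct calculation gives $\zeta(q_0)=2\sqrt{2\pi}>1$ and

$$B\cdot(1/B)''=\tfrac34\big(q^{-2}-q^2(1-q^2)^{-2}\big)<0\qquad(q_0<q<1).$$

So $\zeta$ is strictly increasing on $[q_0,1)$.

Take $q_0<q_1<\dots<q_k=\bar q<1$, and put $B_j=B(q_j)$. For $1\le j\le k$ set

$$w_j=\xi'(q_j)-\xi'(q_{j-1}),\qquad t_j=\theta(q_j)-\theta(q_{j-1}),\qquad \zeta_j=(B_j-B_{j-1})/w_j.$$

Also set $w_0=\xi'(q_0)+b$, $t_0=\theta(q_0)$ and $\zeta_0=s$. By Cauchy's mean value theorem, $\zeta_0<\zeta_1<\dots<\zeta_k$ and $\zeta_1>1$. Let $m_j=\zeta_j\sqrt d$.

Consider the rooted tree with leaves $\omega\in\mathbb N^k$. Give the children of each vertex of depth $j-1$ the points of a Poisson process of intensity $m_je^{-m_ju}du$. Give each vertex of depth $j\ge0$ a $N(0,t_j)$ variable and a $N(0,w_jI_d)$ vector. All these are independent. Let $u_\omega,y_\omega,z_\omega$ be the respective sums along the path to $\omega$.

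Let $G'$ be an independent field with covariance $\xi(x)+bx$, where $x=\bar q\,a\cdot a'$. Compare the fields

$$G'(a)+y_\omega\qquad\text{and}\qquad\sqrt{\bar q}\;a\cdot z_\omega.$$

If the last common ancestor of $\omega,\omega'$ has depth $j$, the first covariance exceeds the second by $\xi(x)-\xi(q_j)-\xi'(q_j)(x-q_j)$. This is nonnegative by (2.12), and it vanishes on the diagonal. Slepian's inequality, applied conditionally on the $u_\omega$, gives the stochastic domination

$$\max_{\mathcal N}G'+\sup_\omega(u_\omega+y_\omega)\ \le_{\rm st}\ \sup_\omega\Big(u_\omega+\frac{\bar qB_k\sqrt d}2+\frac{|z_\omega|^2}{2B_k\sqrt d}\Big). \tag{2.13}$$

Here we bounded $\sqrt{\bar q}\,|z_\omega|$ by the arithmetic–geometric mean inequality.

We apply $L_{m_0}$ to both sides. If Poisson points $u_i$ of intensity $me^{-mu}du$ carry i.i.d. marks $W_i$, then $\sup_i(u_i+W_i)$ has the law of $L_m(W)+\Gamma/m$, where $\Gamma$ is standard Gumbel. So each side is computed by applying $L_{m_k},\dots,L_{m_0}$ in turn to the Gaussian increments. This produces on both sides the same finite constant $\sum_{j=1}^kL_{m_{j-1}}(\Gamma/m_j)$, which cancels.

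The variables $y_\omega$ contribute $\frac12\sum_{j=0}^km_jt_j$. On the right, for a standard normal vector $g$,

$$L_{m_j}\Big(\frac{|z+\sqrt{w_j}\,g|^2}{2B_j\sqrt d}\Big)=\frac{|z|^2}{2(B_j-\zeta_jw_j)\sqrt d}+\frac{\sqrt d}{2\zeta_j}\log\frac{B_j}{B_j-\zeta_jw_j}.$$

For $j\ge1$ we have $B_j-\zeta_jw_j=B_{j-1}$. Put $\gamma=w_0/B_0=(2\pi)^{-1/2}+b\sqrt\pi$, which lies in $(0,0.6)$. We obtain

$$\frac2{\sqrt d}L_{m_0}\big(\max_{\mathcal N}G'\big)\le\bar qB_k+\sum_{j=1}^k\Big(\frac1{\zeta_j}\log\frac{B_j}{B_{j-1}}-\zeta_jt_j\Big)-\frac{\log(1-s\gamma)}s-s\theta(q_0).$$

As the mesh tends to zero, the sum tends to $\int_{q_0}^{\bar q}B\,dq-\int_{q_0}^{\bar q}q\,dB$. Integrate by parts, use (2.11), and let $\bar q\to1$. Since $\mathcal N$ is finite, this gives

$$d^{-1/2}L_{s\sqrt d}\big(\max_{\mathcal N}G_b\big)\le\kappa-\frac1{2\sqrt{2\pi}}-\frac{\log(1-s\gamma)}{2s}-\frac s2\theta(q_0).$$

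The logarithmic term is at most $\gamma/2+s\gamma^2/4+s^2$. Finally, $|\gamma^2-\frac1{2\pi}|\le2|b|$ and $\frac1{4\pi}-\theta(q_0)=\sigma^2$. ∎

**Lemma 2.** *Let $\mathcal A\subset S^{d-1}$ have normalized measure tending to 1. Let $\mathcal N$ be a finite Euclidean $\delta$-net of $\mathcal A$, where $\delta\to0$. Then $E\max_{\mathcal N}G\ge(\kappa-o(1))\sqrt d$.*

**Proof.** Let $\xi_k$ be the Taylor polynomial of $\xi$ of degree $k$, and let $G^{(k)}$ be the corresponding field. Since $G$ is $G^{(k)}$ plus an independent centred field, $E\max_{\mathcal N}G\ge E\max_{\mathcal N}G^{(k)}$.

The field $G^{(k)}$ is a polynomial whose coefficients are Gaussian tensors. The usual net bound on their operator norms shows that its Lipschitz constant on the sphere has $L^2$ norm $O_k(\sqrt d)$. By rotation invariance, a maximizer can be chosen uniformly distributed on the sphere. It lies within $\delta$ of $\mathcal N$ with probability tending to 1. Hence replacing $\mathcal N$ by the whole sphere changes $E\max G^{(k)}$ by $o(\sqrt d)$.

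By [14, Theorem 1],

$$\lim_{d\to\infty}\frac{E\max_{S^{d-1}}G^{(k)}}{\sqrt d}=\inf_\phi\frac12\Big[\xi_k'(0)\phi(0)+\int_0^1\Big(\xi_k''\phi+\frac1\phi\Big)\Big],$$

where $\phi$ ranges over positive, nonincreasing, concave functions on $[0,1]$. The linear term is deterministic in [14]; rotation invariance shows that this does not affect the limit.

We have $\xi'(q)\ge q/\pi$, because $2q\sqrt{1-q^2}\le1$. So on $[0,q_0]$ we have $\xi_k'(q)\ge(1-\epsilon_k)q/\pi$, with $\epsilon_k\to0$. Since $\phi$ is nonincreasing,

$$\xi_k'(0)\phi(0)+\int_0^{q_0}\xi_k''\phi\ge\frac{1-\epsilon_k}\pi\int_0^{q_0}\phi.$$

The arithmetic–geometric mean inequality now bounds the infimum below by

$$q_0\sqrt{(1-\epsilon_k)/\pi}+\int_{q_0}^1\sqrt{\xi_k''}.$$

This tends to $\kappa$ by (2.11). ∎

The next lemma is Lindeberg's replacement applied to a smoothed maximum, as in [22].

**Lemma 3.** *Let $Y,Y'$ be centred random vectors indexed by a finite set $I$, with $Y'$ Gaussian and with $Ee^{4|Y_j|},Ee^{4|Y_j'|}\le K$ for all $j$. Let $S$ be a sum of $n$ independent copies of $Y$. Let $|\lambda|\le\beta\le1$, $\beta>0$. If the covariances of $Y$ and $Y'$ differ entrywise by at most $\eta$, then*

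$$\big|L_\lambda(\max S)-L_\lambda(\sqrt n\max Y')\big|\le\beta^{-1}\log|I|+C_Kn\beta(\eta+\beta).$$

*If only $E(Y_j-Y_l)^2\le E(Y_j'-Y_l')^2+\eta$ for all $j,l$, the same bound holds for $E\max S-\sqrt n\,E\max Y'$.*

**Proof.** The function $F(z)=\beta^{-1}\log\sum_je^{\beta z_j}$ exceeds $\max z$ by an amount in $[0,\beta^{-1}\log|I|]$. Fix $z$, and let $\langle\cdot\rangle$ denote averaging over independent indices with weights proportional to $e^{\beta z_j}$. Put $h(u)=F(z+uY)-F(z)$. Put $\psi=(e^{\lambda h}-1)/\lambda$, or $\psi=h$ if $\lambda=0$.

For $0\le u\le1$, differentiation and Jensen's inequality give

$$|\psi'''(u)|\le C\beta^2\langle e^{|Y_j|}\rangle^2\langle|Y_j|^3e^{|Y_j|}\rangle\le C\beta^2\langle e^{4|Y_j|}\rangle.$$

Taylor's formula therefore yields

$$E\psi(1)=\tfrac\beta4\langle E(Y_j-Y_l)^2\rangle+\tfrac\lambda2\langle EY_jY_l\rangle+O_K(\beta^2).$$

Since $Ee^{\lambda h(1)}\ge1/K$ and $E\psi(1)=O_K(\beta)$, the same expansion holds for $L_\lambda(F(z+Y))-F(z)$. It holds for $Y'$ as well, uniformly in $z$. Replace the $n$ summands one at a time, conditioning on the others. ∎

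We also use three standard facts, valid for every $P$ and $0<\eta\le1$.

**(a)** Any family of half-spaces in $R^k$ splits into at most $(Ce/\eta)^{Ck}$ parts of $\varrho$-diameter at most $\eta$ [23].

**(b)** Put $\Omega_\eta=\sup\{|Z(H)-Z(H')|:\varrho(H,H')\le\eta\}$. By [8, Corollary 5.1] and Bousquet's inequality [24, Theorem 12.5], for $0<\beta\le1$,

$$E\Omega_\eta\le C\sqrt{nd\eta\log(e/\eta)}+Cd\log(e/\eta),\qquad L_\beta(\Omega_\eta)\le CE\Omega_\eta+C\beta n\eta.$$

**(c)** If $W$ is the supremum of $Z$ over a family of sets, then $\Pr(\pm(W-EW)>y)\le e^{-2y^2/n}$ [24, Theorem 6.2].

**Proof of Theorem 2.** *Step 1: half-spaces near the core.* Let $\delta=\delta_n\to0$ be at least as large as $(d/n)^{1/4}$ and as the error in (i). Put $\beta=\sqrt{d/(n\delta)}$. Choose a Euclidean $\delta$-net $\mathcal N\subset\mathcal A$ with $|\mathcal N|\le(3/\delta)^d$, and let $M_0=\max_{a\in\mathcal N}Z(H_a)$.

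By (i), the covariances of the indicators of the $H_a$ are within $C\delta$ of those of $G$. The error in Lemma 3 is at most

$$C\sqrt{nd\delta}\,\log(3/\delta)+Cd/\delta=o(\sqrt{nd}).$$

Lemmas 1 and 2 give, uniformly for $\lambda=s\sqrt{d/n}$ with $|s|\le1$,

$$L_\lambda(M_0)\le\sqrt{nd}\,\big(\kappa+\tfrac12\sigma^2s+s^2+o(1)\big),\qquad EM_0\ge\sqrt{nd}\,(\kappa-o(1)). \tag{2.14}$$

Let $\mathcal F$ be any finite family of half-spaces within distance $\delta$ of the core that contains the $H_a$ with $a\in\mathcal N$. Let $M=\max_{\mathcal F}Z$. Then $M_0\le M\le M_0+\Omega$, where $\Omega=\Omega_{C\delta}$.

For $\lambda\ne0$, let $Q$ be the $\lambda$-tilted law of $M$ if $\lambda>0$, and that of $M_0$ if $\lambda<0$. In either case (2.4) gives $L_\lambda(M)\le L_\lambda(M_0)+E_Q\Omega$. By (2.5), $\mathrm{KL}(Q)\le Cd$. So (2.4) and (b) give

$$E_Q\Omega\le L_\beta(\Omega)+Cd/\beta=o(\sqrt{nd}).$$

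The case $\lambda=0$ follows from (b) directly. Thus **(2.14) also holds for $M$**, uniformly in the choice of $\mathcal F$.

*Step 2: the other half-spaces.* Fix $\delta_0>0$, and take $\alpha$ and one of the families in (ii). Choose an $\eta$-net of this family by (a). Apply the second part of Lemma 3 to the net, with $Y'_H=\sqrt\alpha\,G(a(H))$ and $\beta=\sqrt{d/(n\eta)}$. By Lemma 1 with $s=b=0$, and by (b), the expected supremum of $Z$ over the family is at most

$$\sqrt{nd}\,\big(\kappa\sqrt\alpha+C\sqrt\eta\log(e/\eta)\big)+Cd/\eta.$$

For small fixed $\eta$, this is below $\kappa\sqrt{nd}$ by a fixed multiple of $\sqrt{nd}$. Apply (c) to each of the $e^{o(d)}$ families, and also to $M_0$. We find $c=c(\delta_0)>0$ such that, for large $n$, with probability at least $1-e^{-cd}$,

$$Z(H)\ge nD_n-c\sqrt{nd}\quad\Longrightarrow\quad H\text{ is within }\delta_0\text{ of the core}. \tag{2.15}$$

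*Step 3: conclusion.* Let $x=x_n\ge1$ with $x=o(\sqrt d)$. By (2.15), we can let $\delta_n\to0$ so slowly, and take the finite family $\mathcal F$ so large, that

$$0\le nD_n-M\le1 \tag{2.16}$$

outside an event of probability $\exp(-K_nx^2)$, where $K_n\to\infty$.

Let $\epsilon_n\to0$ bound the $o(1)$ terms in (2.14) for $M$. Choose $s_n\to0$ with $s_n/\epsilon_n\to\infty$ and $s_n\sqrt d/x\to\infty$, and put $\lambda_n=s_n\sqrt{d/n}$. Then $EM\sim\kappa\sqrt{nd}=o(n)$, and (2.14) gives (2.1) with $\tau=\sigma$. By Theorem 1, the variable $W=(M-EM)/\sqrt n$ satisfies

$$x^{-2}\log Ee^{uxW}\to\sigma^2u^2/2\qquad\text{for every real }u. \tag{2.17}$$

Let $W'=\sqrt n(D_n-ED_n)$ and $c_n=(nED_n-EM)/\sqrt n$. By (c), the centred variable $W'-W$ is bounded in $L^2$. By (2.16), it equals $-c_n+O(n^{-1/2})$ with probability tending to 1. Hence $c_n\to0$, and $ED_n\sim\kappa\sqrt{d/n}$.

Taking $x=1$ in (2.17) proves (1.4), and the moments converge by (c). For $x\to\infty$, the Gärtner–Ellis theorem gives the moderate deviations of $W$. The exceptional event in (2.16) is negligible on that scale, so (2.3) follows. ∎

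## § 3. Two Examples

We show that the conclusions of Theorem 2 hold for (E) and (I). Since $D_n$ is affine invariant, we may take $\boldsymbol m=0$ and $A=I_d$.

Both examples use one calculation. Let $N,N'$ be jointly standard normal with correlation $a\cdot a'$, and let $\Phi$ be the normal distribution function. Differentiation in the correlation gives

$$\Pr(\{N<t\}\triangle\{N'<t\})=\frac1\pi\int_0^{\arccos(a\cdot a')}e^{-t^2/(1+\cos u)}\,du\le\angle(a,a')\,e^{-t^2/2}.$$

So if $(T,T')$ is independent of $(N,N')$, then

$$\Pr(\{N<T\}\triangle\{N'<T'\})\le\angle(a,a')\,Ee^{-T^2/2}+E|\Phi(T)-\Phi(T')|. \tag{3.1}$$

Also $\Pr(\{N<T\}\triangle\{N\le0\})=E|\Phi(T)-\frac12|$. Since $1-e^{-t^2/2}\ge(\Phi(t)-\frac12)^2$,

$$\Pr(\{N<T\}\triangle\{N\le0\})\ge\delta/2\quad\Longrightarrow\quad Ee^{-T^2/2}\le1-\delta^2/4. \tag{3.2}$$

In both examples we take $\alpha=1-\delta^2/4$, with $\delta\le1$.

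**Example 1.** *Elliptical laws.* Write $X=Rg/|g|$, where $g$ is standard normal and independent of $R$. Condition (i) holds with no error for $\mathcal A=S^{d-1}$.

For $H=\{a\cdot x<t\}$ with $|a|=1$, put $a(H)=a$ and $T=t\sqrt d/R$. We have $|g|/\sqrt d\to1$ in probability. Also $\sup_y\Pr(|N-y|\le\epsilon|y|)\to0$ as $\epsilon\to0$. Hence the event $\{X\in H\}$ differs from $\{a\cdot g<T\}$ by probability $o(1)$, uniformly in $a$ and $t$.

Since $\Phi(T)$ is monotone in $t$, the values of $t$ split into $O(1/\eta)$ groups within which $E|\Phi(T)-\Phi(T')|\le\eta/2$. Now (3.1) and (3.2) give (ii).

**Example 2.** *Independent coordinates.* Let

$$\mathcal A=\{a\in S^{d-1}:\max_j|a_j|\le d^{-1/8}\}.$$

Its normalized measure tends to 1. Apply the Lindeberg–Feller theorem along subsequences on which $a\cdot a'$ converges. It shows that, uniformly in $a,a'\in\mathcal A$, the joint distribution function of $(a\cdot Y,a'\cdot Y)$ is within $o(1)$ of that of $(N,N')$. This gives (i).

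For (ii) we separate the large coefficients, as is usual for threshold functions [25]. Let $H=\{a\cdot x<t\}$. Let $J$ index the $k=\lfloor\sqrt d\rfloor$ largest $|a_j|$, and let $\ell$ be the smallest of these. Write $a=a_J+a_*$, where $a_*$ is supported outside $J$. There are $\binom dk=e^{o(d)}$ choices of $J$. We fix one and distinguish two cases.

1) *Suppose $a_*\ne0$ and $|a_*|\ge d^{1/8}\ell$.* Then $a(H)=a_*/|a_*|$ belongs to $\mathcal A$, and

$$\{Y\in H\}=\{a(H)\cdot Y<T\},\qquad T=(t-a_J\cdot Y)/|a_*|.$$

The threshold $T$ depends only on the coordinates in $J$, and $a(H)\cdot Y$ depends only on the others. Conditioning on the former, we may use (3.1) and (3.2) with a uniform error $o(1)$.

The quantity $E|\Phi(T)-\Phi(T')|$ is the distance between the half-spaces $\{N<T\}$ and $\{N<T'\}$ in the $k+1$ variables $(Y_J,N)$. By (a), there are $e^{o(d)}$ groups within which it is at most $\eta/2$. These are families of the required kind.

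2) *Suppose $a_*=0$ or $|a_*|<d^{1/8}\ell$.* We show that $H$ is uniformly within $o(1)$ of $H_J=\{a_J\cdot x<t\}$. We may assume $a_*\ne0$, so that $\ell>0$.

By unit variance and uniform integrability, there is $c>0$ such that each $Y_j$ gives mass at most $1-c$ to every interval of length $c$. The Kolmogorov–Rogozin inequality [26] then gives

$$\sup_t\Pr(|a_J\cdot Y-t|\le L\ell)\le CL/\sqrt k\qquad(L\ge1).$$

Take $L=d^{3/16}$ and apply Chebyshev's inequality to $a_*\cdot Y$. We obtain

$$\varrho(H,H_J)\le Cd^{-1/16}+d^{-1/8}.$$

By (a) in dimension $k$, these half-spaces split into $e^{o(d)}$ families of diameter at most $\eta$. On each we take $a(H)$ constant. This proves (ii).

## § 4. Discussion of the Test for Data Structure

Throughout this section the null law is fully specified and of type (E) or (I). Let $z$ be the upper $p$-quantile of $N(0,1)$. By (1.4), the rule

$$\text{declare structure when}\quad D_n>ED_n+\sigma z/\sqrt n \tag{4.1}$$

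has asymptotic level $p$ as $d\to\infty$ and $n/d\to\infty$. Only the mean has to be found by simulation. By (c), the average of any diverging number of simulated values is accurate enough. Huber's proposal, reported in [1], was to use a central value as the threshold. With the mean as that value, its asymptotic level is $1/2$.

Put $\nu=n/d$. The two central values taken in [1] from Öhrvik's formulas are

$$\Big(\frac{\log(2e\nu)}{2\nu\sqrt\pi}\Big)^{1/2}\qquad\text{and}\qquad\Big(\frac{1.232}\nu\Big)^{1/2}.$$

For large $\nu$, Theorem 2 shows that the second has the right form, with $\kappa^2=1.189\ldots$ in place of $1.232$.

The error term in (1.3) is too small. For a given sequence of null laws and every sufficiently large fixed $\nu$, no constants $c_n$ satisfy $D_n-c_n=o_p(n^{-1/2})$ as $d\to\infty$ with $n/d\to\nu$. Otherwise a diagonal sequence with $\nu\to\infty$ would contradict (1.4). In particular, the error is not $O_p(1/d)$.

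The limit law also makes it possible to compute power.

**Theorem 3.** *Let the null law be $P=N(0,I_d)$, and let $d\to\infty$ and $n/d\to\infty$.*

*1) Under $P$, the pair $\big(\sqrt n(D_n-ED_n),\ \sqrt n|\bar X|-\sqrt d\big)$ is asymptotically jointly normal, with correlation $(\pi-2)^{-1/2}$.*

*2) If the observations come from $N(\boldsymbol m,I_d)$ and $n|\boldsymbol m|^2/\sqrt{2d}\to\tau<\infty$, then the power of (4.1) tends to*

$$\Phi\Big(\frac{\tau}{\sqrt{\pi-2}}-z\Big).$$

**Proof.** Work under $P$. Put $g=\sqrt n\bar X$, $r=|g|$ and $\boldsymbol e=g/r$. Let $D(h)$ be the statistic (1.1), still taken against $P$, for the translated sample $X_i+h\boldsymbol e/\sqrt n$. Write $\varphi=\Phi'$. Expanding $\Phi$ gives

$$\sqrt nD(h)=\sup_{H=\{a\cdot x<t\},\ |a|=1}\Big[\frac{Z(H)}{\sqrt n}-h\varphi(t)\,a\cdot\boldsymbol e\Big]+O(h^2/\sqrt n). \tag{4.2}$$

For bounded $h$, only half-spaces with $Z(H)\ge nD_n-O(\sqrt n)$ matter. We show that, uniformly over these,

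$$t=o_p(1),\qquad -a\cdot\boldsymbol e=2^{-1/2}+o_p(1). \tag{4.3}$$

The first relation follows from (2.15). For the second, take the net $\mathcal N$ from the proof of Theorem 2, and let $a'\in\mathcal N$ be nearest to $a$. By (b) and the first relation,

$$Z(H_{a'})\ge(\kappa-o_p(1))\sqrt{nd}. \tag{4.4}$$

Fix $0<|\epsilon|\le1/20$. The variables $1_{H_u}(X)-\frac12-\epsilon\,u\cdot X$, for $u\in\mathcal N$, have the covariance of $G_b$ with $b=2\epsilon/\sqrt{2\pi}+\epsilon^2$. Apply Lemmas 3 and 1 with $s=\epsilon^2$, and then Markov's inequality. With probability tending to 1,

$$\max_{u\in\mathcal N}\big[Z(H_u)-\epsilon\sqrt n\,u\cdot g\big]\le\big(\kappa+\epsilon/\sqrt2+C\epsilon^2\big)\sqrt{nd}.$$

Combine this with (4.4) and with $r/\sqrt d\to1$. Using both signs of $\epsilon$ and letting $\epsilon\to0$ proves (4.3). Substitution in (4.2) gives, uniformly for bounded $h$,

$$\sqrt n\,(D(h)-D_n)=\frac h{2\sqrt\pi}+o_p(1). \tag{4.5}$$

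The variable $D(\sqrt d-r)$ depends only on $\boldsymbol e$ and the residuals $X_i-\bar X$, so it is independent of $r$. Also $r-\sqrt d\Rightarrow N(0,\frac12)$. By (4.5),

$$\sqrt n(D_n-ED_n)=\sqrt n\big(D(\sqrt d-r)-ED_n\big)+\frac{r-\sqrt d}{2\sqrt\pi}+o_p(1).$$

Divide characteristic functions and use (1.4). The first term on the right is asymptotically normal with variance $\sigma^2-\frac1{8\pi}$. The squared correlation is therefore $1/(8\pi\sigma^2)=1/(\pi-2)$, which proves 1).

For 2), put $r'=|g+\sqrt n\,\boldsymbol m|$. The residuals are independent of $g$ and invariant in law under rotations. Hence the statistic of the sample $X_i+\boldsymbol m$ has the law of $D(r'-r)$. Since $r'-r\to\tau/\sqrt2$ in probability, (4.5) shifts the limit in (1.4) by

$$\frac{\tau}{2\sqrt{2\pi}}=\frac{\sigma\tau}{\sqrt{\pi-2}}.$$

This proves 2). ∎

The chi-square test based on $n|\bar X|^2$ is the most powerful rotation-invariant test against these shifts, and its limiting power is $\Phi(\tau-z)$. Since $\tau$ is proportional to $n$, the efficiency of (4.1) relative to it is $(\pi-2)^{-1/2}\approx0.936$.

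The Kolmogorov distance between the two laws in Theorem 3 is only of order $d^{1/4}/\sqrt n$, far below the noise level $\kappa\sqrt{d/n}$. So a departure can be detectable even when it is much smaller than the spurious structure in the data. For such shifts, detection is governed by the fluctuations of the noise level rather than by its size.

## References

[1] Zhu, L., The probability inequalities for the supreme of the empirical processes and applications to the testing of data structure, *Chin. Ann. of Math.*, **12B** (1991), 445–453.

[2] Vapnik, V. N. & Červonenkis, A. Ya., On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.*, **16** (1971), 264–280.

[3] Devroye, L., Bounds for the uniform deviation of empirical measures, *J. Multivariate Anal.*, **12** (1982), 72–79.

[4] Huber, P. J., Spurious structure? or improved bounds for the Kolmogorov index, Research Report, Harvard Univ. (1988). Quoted from [1].

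[5] Öhrvik, J., On the distribution of the Kolmogorov distance in the worst direction, Research Report, Univ. of Stockholm (1988). Quoted from [1].

[6] Talagrand, M., Sharper bounds for Gaussian and empirical processes, *Ann. Probab.*, **22** (1994), 28–76.

[7] Beran, R. & Millar, P. W., Confidence sets for a multivariate distribution, *Ann. Statist.*, **14** (1986), 431–443.

[8] Chernozhukov, V., Chetverikov, D. & Kato, K., Gaussian approximation of suprema of empirical processes, *Ann. Statist.*, **42** (2014), 1564–1597.

[9] Diaconis, P. & Freedman, D., Asymptotics of graphical projection pursuit, *Ann. Statist.*, **12** (1984), 793–815.

[10] Bickel, P. J., Kur, G. & Nadler, B., Projection pursuit in high dimensions, *Proc. Natl. Acad. Sci. USA*, **115** (2018), 9151–9156.

[11] Montanari, A. & Zhou, K., Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?, arXiv:2406.02970.

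[12] Huang, B., Sellke, M. & Sun, N., Algorithmic threshold for high-dimensional projection pursuit I: general theory, arXiv:2608.29416.

[13] OpenAI, The free energy of the spherical random perceptron, preprint (2026), github.com/openai/math.

[14] Chen, W.-K. & Sen, A., Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models, *Comm. Math. Phys.*, **350** (2017), 129–173.

[15] Chen, W.-K., A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, preprint (2023).

[16] Boué, M. & Dupuis, P., A variational representation for certain functionals of Brownian motion, *Ann. Probab.*, **26** (1998), 1641–1659.

[17] Guerra, F., Broken replica symmetry bounds in the mean field spin glass model, *Comm. Math. Phys.*, **233** (2003), 1–12.

[18] Aizenman, M., Sims, R. & Starr, S. L., Extended variational principle for the Sherrington–Kirkpatrick spin-glass model, *Phys. Rev. B*, **68** (2003), 214403.

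[19] Talagrand, M., Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis, *J. Stat. Phys.*, **126** (2007), 837–894.

[20] Lacroix-A-Chez-Toine, B., Fyodorov, Y. V. & Le Doussal, P., Replica-symmetry breaking transitions in the large deviations of the ground-state of a spherical spin-glass, arXiv:2306.11927.

[21] Chen, H.-B., Guionnet, A., Ko, J., Lacroix-A-Chez-Toine, B. & Mourrat, J.-C., One-sided large deviations for the ground-state energy of spin glasses, arXiv:2603.06368.

[22] Chatterjee, S., A simple invariance theorem, arXiv:math/0508213.

[23] Haussler, D., Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A*, **69** (1995), 217–232.

[24] Boucheron, S., Lugosi, G. & Massart, P., *Concentration Inequalities*, Oxford Univ. Press (2013).

[25] Servedio, R. A., Every linear threshold function has a low-weight approximator, *Comput. Complexity*, **16** (2007), 180–209.

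[26] Petrov, V. V., *Limit Theorems of Probability Theory*, Oxford Univ. Press (1995).
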